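\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Estimating Unknown Parameters with Exactly Known Error Distributions via Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\theta$ be a parameter of an unknown distribution from which independent observations can be drawn. We look for an estimator whose error has a distribution chosen in advance, exactly and whatever the distribution of the data. For a normal mean Stein obtained a Student error of scale $\eps$ from about $\sigma^2/\eps^2$ observations. We show that the same error law, at the same asymptotic expected cost, is attainable for the mean of any distribution on a known bounded interval, and for every functional with four bounded von Mises derivatives. This gives nonparametric confidence intervals of fixed width, exact coverage and efficient sample size. More generally, for a normal scale mixture $F$ with exponential or heavier tails the optimal cost is $\sigma^2\eps^{-2}\int_0^\infty\omega\hat F(\omega)\,\dd\omega$. A normal error costs strictly more for skewed data, and unbounded data force an infinite expected cost. The algorithms combine a forward martingale with reverse time martingales of the kind used in Bernoulli factories.
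\end{abstract}

\section{Introduction}\label{sec_intro}

Suppose that a quantity $\theta=\theta(P)$ is to be estimated from independent observations with unknown distribution $P$, and that the distribution of the error has to be announced before any data are seen. That is, given a law $F$ and a scale $\eps>0$, we want a stopping rule $N$ and an estimator $Y$ such that
\begin{equation}\label{eq_goal}
\frac{Y-\theta(P)}{\eps}\sim F\qquad\textrm{exactly, for every }P\textrm{ in the model.}
\end{equation}
Such an estimator gives confidence intervals of fixed width and exact coverage at all levels at once. It also gives tests whose whole power function is known and free of nuisance parameters.

The classical example is a normal mean with unknown variance $\sigma^2$. Here no fixed sample size will do \cite{Dantzig}, but the two-stage rule of Stein \cite{Stein} achieves (\ref{eq_goal}) with a Student law $F$ and $\E N\sim\sigma^2/\eps^2$. Its proof depends entirely on normality. Without normality, the rule of Chow and Robbins \cite{ChowRobbins} has the efficient sample size, but its coverage is correct only in the limit. Some restriction on the tails is unavoidable \cite{BahadurSavage}. Under such restrictions there are procedures with guaranteed coverage (see e.g. \cite{Dagum}, \cite{Hickernell}, \cite{RomanoWolf}), which bound the error probability by an inequality. The closest result to ours is that of Huber \cite{Huber}, who estimates the mean of a $[0,1]$-valued variable with a relative error of known law. His method first reduces each observation to a coin toss, so its cost does not benefit from a small variance.

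We treat (\ref{eq_goal}) as a problem of exact simulation: one must sample from a known law shifted by an unknown amount. The two-point version of this task is the Bernoulli factory problem of \cite{KeaneOBrien} and \cite{NacuPeres}. \L atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts \cite{LKPR} observed that simulating a $\theta$-coin amounts to finding an unbiased estimator of $\theta$ with values in $[0,1]$, and they built such estimators from reverse time martingales. We show that a bounded unbiased estimator yields much more than a coin. It yields (\ref{eq_goal}), with no loss of statistical efficiency.

In Section \ref{sec_theory} we construct the algorithm for a bounded mean. For every normal scale mixture $F$ with exponential or heavier tails, and every $\eta>0$, it achieves (\ref{eq_goal}) with
\[
\E N\le\big(c(F)+\eta\big)\frac{\sigma^2}{\eps^2}+\frac{C}{\eps}+2,\qquad c(F)=\int_0^\infty\omega\,|\hat F(\omega)|\,\dd\omega ,
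\]
where $\hat F$ is the characteristic function and $C$ depends only on $F$ and $\eta$ (Theorem \ref{thm_mean}). For Student laws $c(F)=1$, as in Stein's theorem. The construction uses the product $\prod(1+i\omega a_j)$, which is familiar from McLeish's proof of the martingale central limit theorem \cite{McLeish} and from the Poisson estimator \cite{BPRF}. Signed kernels obtained by differentiating a target density have also been used for approximate reductions between parametric models \cite{Lou}. The new step is to control the sampling rate so that the kernel is nonnegative for every realisation of the data, without affecting its mean.

In Section \ref{sec_ci} we use reverse time martingales to pass from means to smooth functionals (Theorem \ref{thm_smooth}), and obtain fixed width intervals with the Chow--Robbins sample size and exact coverage. We then prove that the constant $c(F)$ cannot be improved, even by estimators whose error merely converges to $F$ (Theorem \ref{thm_lower}). Thus exactness is free to first order. Neither the condition on the tails of $F$ nor the boundedness of the data can be removed. If the extra sampling is only required to be rare, no smoothness is needed: any uniform limit theorem with bounded second moments, for a bounded parameter, has an exact version (Theorem \ref{thm_general}). In Section \ref{sec_barker} we take $F$ logistic and obtain an exact implementation of Barker's algorithm for diffusions.

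\section{Simulation of Estimators with Prescribed Errors}\label{sec_theory}

Observations are iid with a law $P$ from a model $\mathcal P$, and independent $U(0,1)$ variables are freely available. An \emph{estimator} is an algorithm that reads observations one at a time, stops after $N$ of them and outputs a real number $Y$. We require $N<\infty$ a.s. for every $P\in\mathcal P$, and we measure cost by $N$ alone. If (\ref{eq_goal}) holds we say that the estimator has \emph{error law $F$ at scale $\eps$}. We write $\varphi_v$ for the $N(0,v)$ density, $\partial$ for differentiation and $\hat g(\omega)=\int e^{i\omega y}g(y)\,\dd y$.

In this section the observations are denoted by $\xi_1,\xi_2,\dots$ They take values in $[0,1]$, and their mean $\theta$ and variance $s^2$ are unknown.

Fix a number $m$, take $k\sim\textrm{Poiss}(\lambda)$ observations and put $a_j=(\xi_j-m)/(\eps\lambda)$. Then $\E\prod_{j\le k}(1+i\omega a_j)=e^{i\omega(\theta-m)/\eps}$. For a smooth target density $f$ consider the function
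\begin{equation}\label{eq_K}
K=\prod_{j=1}^k(1-a_j\partial)f,\qquad \hat K(\omega)=\hat f(\omega)\prod_{j=1}^k(1+i\omega a_j).
\end{equation}
It integrates to one, and its Fourier transform is on average that of $f$ shifted by $(\theta-m)/\eps$. If $K$ were always nonnegative, one draw from it would solve the problem. We first find out when it is.

Call a probability density $h$ \emph{$(A,L)$-regular} if
\[
h(y+x)\le Ae^{L|x|}h(y)\qquad\textrm{for all }x,y\in\mathbf R .
\]
Necessarily $A\ge1$. Laplace densities are examples.

\begin{lemma}\label{lemma_positive}
For $\delta\in(0,1)$ and $L>0$ there is $D_0=D_0(\delta,L)$ with the following property. Let $f=\varphi_1*h$ with $h$ $(A,L)$-regular. If
\[
\sum_{j=1}^k a_j^2\le1-\delta\qquad\textrm{and}\qquad \max_j|a_j|\le\frac1{D_0A},
\]
then $K$ in (\ref{eq_K}) is a probability density.
\end{lemma}

\begin{proof}
Let $v=1-\sum a_j^2\in[\delta,1]$ and $a=\max|a_j|$. Define
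\[
H(y)=\Big[\prod_j(1-a_j\partial)\varphi_1\Big]\Big(y+\sum_j a_j\Big),
\]
so that $K(y+\sum a_j)=(H*h)(y)$. Then
\[
\hat H(\omega)=e^{-v\omega^2/2}\prod_j r(a_j\omega),\qquad r(z)=(1+iz)e^{-iz-z^2/2}.
\]
For $z=x+iy$ we have $|1+iz|^2=1-2y+|z|^2\le e^{-2y+|z|^2}$, and hence $|r(z)|\le e^{y^2}$. Also $r'(z)=-iz^2e^{-iz-z^2/2}$, and hence $|r(z)-1|\le|z|^3e^{|y|+y^2/2}$. Telescoping the product and using $\sum a_j^2\le 1$, we get
\[
\Big|\prod_j r(a_j\omega)-1\Big|\le C(L)\,a\,|\omega|^3\qquad\textrm{for }|\operatorname{Im}\omega|\le L+1 .
\]
In the Fourier inversion formula for $(H-\varphi_v)(x)$ move the contour to the line $\operatorname{Im}\omega=-(L+1)\operatorname{sign}x$. Since $v\ge\delta$, this gives
\begin{equation}\label{eq_H}
|H(x)-\varphi_v(x)|\le C_1a\,e^{-(L+1)|x|},\qquad C_1=C_1(\delta,L).
\end{equation}

By regularity, $h(y-x)\le Ae^{L(|x|+1)}h(y-x')$ whenever $|x'|\le1$. Integrate this against $\varphi_v(x')$, which gives mass at least $1/2$ to $[-1,1]$, to obtain
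\[
h(y-x)\le2Ae^{L(|x|+1)}(\varphi_v*h)(y).
\]
Together with (\ref{eq_H}) this yields $|H*h-\varphi_v*h|\le4C_1e^LAa\;\varphi_v*h$. With $D_0=8C_1e^L$ we conclude that
\begin{equation}\label{eq_sandwich}
\tfrac12\,\varphi_v*h\;\le\;H*h\;\le\;\tfrac32\,\varphi_v*h .
\end{equation}
So $K\ge0$, and $\int K=\hat K(0)=1$.
\end{proof}

With a fixed rate $\lambda$ the condition $\sum a_j^2\le1-\delta$ fails with positive probability. To avoid this, let the observations arrive over the time interval $[0,1]$ and raise the rate whenever $\sum a_j^2$ approaches its limit. A higher rate makes the later $a_j$ smaller, and the product $\lambda\,\E a_j=(\theta-m)/\eps$ stays the same.

Let $f=\varphi_1*h$ with $h$ $(A,L)$-regular. Fix $\delta\in(0,1/10]$ and set
\[
D=A\max\{D_0(\delta,L),\delta^{-2}\},\qquad q_l=1-\delta-\delta2^{-l},\quad l=0,1,\dots
\]

\begin{alg}\label{alg_1}~\\
1. set $n_0=\lceil1/\eps\rceil$; let $m$ be the average of $n_0$ observations, and let $\hat u$ be the average of $(\xi-m)^2$ over $n_0$ further observations;\\
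2. set $\lambda_0=\hat u/((1-5\delta)\eps^2)+D/\eps$ and $t=Q=k=0$;\\
3. find the smallest $l\ge0$ with $Q<q_l$ and set $\lambda=4^l\lambda_0$;\\
4. add to $t$ an exponential variable of rate $\lambda$; if $t>1$ GOTO 6;\\
5. take a new observation $\xi$; set $k:=k+1$, $a_k:=(\xi-m)/(\eps\lambda)$, $Q:=Q+a_k^2$ and GOTO 3;\\
6. simulate $R$ from the density $K$ in (\ref{eq_K}) and output $Y=m+\eps R$.
\end{alg}

\begin{thm}\label{thm_alg_1}
For every distribution on $[0,1]$, Algorithm \ref{alg_1} is well defined and has error law $f$ at scale $\eps$. Moreover
\[
\E N\le(1+C_0\delta)\frac{s^2}{\eps^2}+\frac{CA}{\eps}+2,
\]
where $C_0$ is an absolute constant and $C=C(\delta,L)$.
\end{thm}

\begin{proof}
We condition on step 1 until the last part of the proof. Put $u=s^2+(\theta-m)^2$, which is the mean of $(\xi-m)^2$. Let \emph{stage $l$} be the period during which the rate is $\lambda_l=4^l\lambda_0$.

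\emph{The algorithm is well defined.} In stage $l$ we have $|a_k|\le4^{-l}/D$. Since $D^2\ge4/\delta$, each jump of $Q$ is at most $\delta2^{-l-2}=(q_{l+1}-q_l)/2$. Hence $Q<1-\delta$ at all times and no stage is skipped. Moreover, stage $l\ge1$ can be completed only if $Q$ grows by at least $\delta2^{-l-1}$ during it. We show next that only finitely many observations are taken, so that Lemma \ref{lemma_positive} applies in step 6.

\emph{The number of observations.} Let $S_l$ be the sum of $(\xi-m)^2$ over stage $l$. A stage lasts at most one unit of time. So, given the past at its start, $S_l$ is dominated by a sum of $\textrm{Poiss}(\lambda_l)$ independent terms in $[0,1]$ with mean $u$. Therefore, conditionally,
\begin{equation}\label{eq_chernoff}
\Prob(S_l\ge x)\le\exp\{-\gamma x+\lambda_lu(e^\gamma-1)\},\qquad\gamma>0 .
\end{equation}
Completing stage $l\ge1$ requires $S_l\ge\delta2^{-l-1}\eps^2\lambda_l^2=2^{l-1}\delta\eps^2\lambda_0\lambda_l$. Let $l_*$ be the smallest $l\ge1$ with $2^l\delta\eps^2\lambda_0\ge8u$. For $l\ge l_*$, inequality (\ref{eq_chernoff}) with $\gamma=1$ bounds the conditional probability of completing stage $l$ by
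\[
\exp\{-2^{l-2}\delta\eps^2\lambda_0\lambda_l\}\le\exp\{-8^l\delta D^2/4\}\le1/8 .
\]
A stage that is reached uses at most $\lambda_l$ observations on average. Let $\pi_0$ be the probability of completing stage $0$. Summing two geometric series, we find that the final value of $k$ satisfies
\begin{equation}\label{eq_count}
\E k\le\lambda_0+3\pi_0\lambda_{l_*}\le\lambda_0+768\,\delta^{-2}\pi_0\lambda_0\Big(1+\frac{u}{\eps^2\lambda_0}\Big)^2<\infty .
\end{equation}

\emph{The error law.} Let $k_t$ be the number of observations taken in step 5 up to time $t$. Whatever the current rate is, the rate times the mean of the next $a_j$ equals $(\theta-m)/\eps$. Hence $M_t=\sum_{j\le k_t}a_j-t(\theta-m)/\eps$ is a martingale. The process
\[
Z_t=e^{-i\omega t(\theta-m)/\eps}\prod_{j\le k_t}(1+i\omega a_j),\qquad\omega\in\mathbf R,
\]
satisfies $\dd Z_t=i\omega Z_{t-}\,\dd M_t$ and $|Z_t|\le e^{\omega^2Q/2}\le e^{\omega^2/2}$. So it is a bounded martingale and $\E Z_1=1$. By (\ref{eq_K}),
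\[
\E\,e^{i\omega(Y-\theta)/\eps}=e^{i\omega(m-\theta)/\eps}\,\E\hat K(\omega)=\hat f(\omega)\,\E Z_1=\hat f(\omega).
\]

\emph{Averaging over step 1.} Suppose first that $\hat u\ge(1-\delta)u$. Then $u\le(1-4\delta)\eps^2\lambda_0$. Completing stage $0$ requires $S_0\ge(1-2\delta)\eps^2\lambda_0^2$. Taking $\gamma=\delta$ in (\ref{eq_chernoff}) and using $e^\delta-1\le\delta(1+\delta)$, we get $\pi_0\le e^{-\delta^2D^2}\le\delta^3$. The bound (\ref{eq_count}) is then at most $(1+3072\,\delta)\lambda_0$.

Put $\rho=u/\eps$. Given $m$, the opposite event $\hat u<(1-\delta)u$ has probability at most $e^{-\delta^2n_0u/2}\le e^{-\delta^2\rho/2}$ by Chernoff's inequality. On this event the bound (\ref{eq_count}) exceeds $\lambda_0$ by at most $768\,\delta^{-2}(D+2\rho)(1+\rho)^2/\eps$. The product of these two quantities is at most $C(\delta)D/\eps$ for all $\rho\ge0$.

Finally $\E\hat u=s^2(1+1/n_0)\le s^2+\eps$, which bounds $\E\lambda_0$, and step 1 uses at most $2/\eps+2$ observations. Adding up gives the claim.
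\end{proof}

We now turn to more familiar error laws. Call $F$ \emph{admissible} if it is the law of $\sqrt VZ$, where $Z\sim N(0,1)$, $V>0$ is independent of $Z$ and $\E[1/V]<\infty$, and if its density is at least $c\,e^{-L|y|}$ for some $c,L>0$. In this case $\hat F(\omega)=\E e^{-V\omega^2/2}$, and so
\[
c(F)=\int_0^\infty\omega\,|\hat F(\omega)|\,\dd\omega=\E[1/V].
\]
The Student law with $\nu>0$ degrees of freedom is admissible, with $1/V=\chi^2_\nu/\nu$ and $c(F)=1$.

We cannot simply condition on $V$, since the resulting normal law is not of the form required by Algorithm \ref{alg_1}. Instead we give each normal component a share of the heavy tail. Choose $v_1$ so large that $p=\Prob(V\ge v_1)<1$. The tail condition implies $p>0$. For $0<v<v_1$ put $\tau^2=(1-\delta)v$ and
\[
g_v=\E\big[\varphi_{V-\tau^2}\,\big|\,V\ge v_1\big],\qquad h_v=(1-p)\varphi_{\delta v}+p\,g_v .
\]

\begin{alg}\label{alg_2}~\\
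1. simulate $v$ from the law of $V$ given $V<v_1$;\\
2. run Algorithm \ref{alg_1} at scale $\eps\tau$ with $h(y)=\tau h_v(\tau y)$;\\
3. output its result $Y$.
\end{alg}

\begin{thm}\label{thm_mean}
Let $F$ be admissible and $\eta>0$. One can choose $\delta$ and $v_1$ so that, for every $\eps>0$ and every distribution on $[0,1]$, Algorithm \ref{alg_2} has error law $F$ at scale $\eps$ and
\[
\E N\le\big(c(F)+\eta\big)\frac{s^2}{\eps^2}+\frac{C}{\eps}+2,\qquad C=C(F,\eta).
\]
\end{thm}

\begin{proof}
Constants in this proof depend on $F$, $\delta$ and $v_1$, but not on $v$. Let $f_1$ be the density of $\sqrt VZ$ given $V\ge v_1$. For $y^2\ge v_1$ the density given $V<v_1$ is at most $\varphi_{v_1}(y)$. Since $f_1$ is positive and continuous, it follows that $f_1(y)\ge c\,e^{-L|y|}$ for all $y$, with a smaller $c$.

We first check regularity. On $\{V\ge v_1\}$ we have $\delta v_1\le\delta V\le V-\tau^2\le V$. Therefore
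\begin{equation}\label{eq_gv}
c\,e^{-L|y|/\sqrt\delta}\le f_1(y/\sqrt\delta)\le g_v(y)\le C .
\end{equation}
The function $t\mapsto g_v(\sqrt t)$ is a Laplace transform, so $\ell(t)=\log g_v(0)-\log g_v(\sqrt t)$ is increasing and concave. It satisfies $\ell'(t)\le1/(2\delta v_1)$, and by (\ref{eq_gv}) also $\ell'(t)\le\ell(t)/t\le C(1+\sqrt t)/t$. Hence $|(\log g_v)'(y)|=2|y|\,\ell'(y^2)$ is bounded by a constant $L'$, and $g_v$ is $(1,L')$-regular. By (\ref{eq_gv}) again, $\varphi_{\delta v}\le Cv^{-1/2}g_v$, so that $p\,g_v\le h_v\le Cv^{-1/2}g_v$. Thus the density $h$ in step 2 is $(Cv^{-1/2},L'\sqrt{v_1})$-regular. These are the constants to be used in Algorithm \ref{alg_1}.

By Theorem \ref{thm_alg_1}, given $v$ the error $(Y-\theta)/\eps$ has density
\[
\varphi_{\tau^2}*h_v=(1-p)\varphi_v+pf_1 .
\]
Averaging over $v$ gives $F$. The same theorem gives
\[
\E[N\mid v]\le\frac{1+C_0\delta}{1-\delta}\,\frac{s^2}{v\eps^2}+\frac{C}{v\eps}+2 .
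\]
The mean of $1/v$ is at most $c(F)/(1-p)$. It remains to take $\delta$ small and $v_1$ large.
\end{proof}

\begin{remark}
By (\ref{eq_sandwich}), step 6 of Algorithm \ref{alg_1} can be done by rejection, with acceptance probability $2/3$. The proposal is $\sum a_j+\sqrt{1-Q}\,Z+Z'$, with $Z'\sim h$ independent of $Z$. So $Y$ is a corrected version of a weighted sample mean to which noise has been added to make up the prescribed spread. We have not tried to optimise the constants.
\end{remark}

\begin{remark}
No estimator with bounded $N$ satisfies (\ref{eq_goal}), for any $F$. For Bernoulli observations $\E e^{i\omega Y}$ would be a polynomial in $\theta$, whereas it must equal $e^{i\omega\theta}\hat F(\eps\omega)$.
\end{remark}

We can now add a third item to the equivalence between coins and unbiased estimators in \cite{LKPR}.

\begin{cor}
Let $\mathcal P$ be any model, let $\theta:\mathcal P\to(0,1)$ be bounded away from $0$ and $1$, let $F$ be a Student law and let $\eps>0$. A $\theta(P)$-coin can be simulated with $\E_PN<\infty$ for all $P$ if and only if there is an estimator with error law $F$ at scale $\eps$ and $\E_PN<\infty$ for all $P$.
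\end{cor}

\begin{proof}
Given coins, feed them to Algorithm \ref{alg_2} and use Wald's identity. Conversely, $\mathbb I\{Y>0\}$ is a coin of probability $G(\theta/\eps)$, where $G$ is the Student distribution function. The map $\eps G^{-1}$ is real analytic. By \cite{NacuPeres}, a real analytic function from a closed subinterval of $(0,1)$ into $(0,1)$ has a Bernoulli factory whose number of tosses has exponential tails.
\end{proof}

\section{Application to the Fixed Width Confidence Interval Problem}\label{sec_ci}

Let the observations $X_1,X_2,\dots$ now take values in an arbitrary measurable space, and let $\mathcal P$ consist of all probability measures on it. Call $\theta:\mathcal P\to\mathbf R$ \emph{smooth} if it has four bounded von Mises derivatives. This means that there are bounded, jointly measurable functions $\theta_j(P;x_1,\dots,x_j)$, $0\le j\le4$, with $\theta_0=\theta$, such that for $1\le j\le4$
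\begin{equation}\label{eq_mises}
\theta_{j-1}(P';\cdot)-\theta_{j-1}(P;\cdot)=\int_0^1\!\!\int\theta_j\big(P+t(P'-P);\cdot\,,x\big)\,(P'-P)(\dd x)\,\dd t .
\end{equation}
The influence function and the efficient variance are
\[
\psi_P(x)=\theta_1(P;x)-\int\theta_1(P;x')P(\dd x'),\qquad\sigma^2(P)=\int\psi_P^2\,\dd P .
\]
The expectation of a bounded kernel of finitely many observations is smooth. This covers moments of bounded variables, Kendall's $\tau$ and the Mann--Whitney parameter. A $C^4$ function of finitely many smooth functionals is smooth too. So ratios, correlations and regression coefficients of bounded variables are covered on any submodel where their denominators are bounded away from zero, because there they agree with smooth functionals.

To use Theorem \ref{thm_mean} we need a bounded unbiased estimator of $\theta$ whose variance times expected cost is close to $\sigma^2(P)$. Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, and define
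\begin{gather*}
B(P)=\int\theta_2(P;x,x)P(\dd x)-\iint\theta_2(P;x,x')P(\dd x)P(\dd x'),\\
T_n=\theta(P_n)-\frac{B(P_n)}{2n}.
\end{gather*}
As in Algorithm 4 of \cite{LKPR}, we compare $T_n$ with the reverse time conditional expectation $T_n^*=\E(T_{n-1}\mid P_n)$. This is the average of the $n$ leave-one-out values of $T_{n-1}$, so it can be computed without knowing $P$.

\begin{lemma}\label{lemma_reverse}
If $\theta$ is smooth, there is $C$ such that for all $n\ge2$ and all $P$:
\begin{enumerate}
\item[(i)] $|T_n-T_n^*|\le Cn^{-3}$ for every sample;
\item[(ii)] $\E_P\big(T_n-\theta(P)-n^{-1}\sum_{j\le n}\psi_P(X_j)\big)^2\le Cn^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating (\ref{eq_mises}) gives Taylor expansions with remainders bounded by powers of the total variation norm.

(i) Deleting $X_j$ changes $P_n$ into $P_n+\nu_j/(n-1)$, where $\nu_j=P_n-\delta_{X_j}$. We have $\|\nu_j\|\le2$ and $\sum_j\nu_j=0$, so terms linear in $\nu_j$ vanish on averaging over $j$. The average of $\iint\theta_2(P_n;\cdot,\cdot)\,\dd\nu_j\,\dd\nu_j$ is $B(P_n)$. Hence the leave-one-out average of $\theta$ is
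\[
\theta(P_n)+\frac{B(P_n)}{2(n-1)^2}+O(n^{-3}).
\]
Because $\theta_3$ and $\theta_4$ are bounded, $B(P+\nu)-B(P)$ is linear in $\nu$ up to $O(\|\nu\|^2)$. So the leave-one-out average of $B$ is $B(P_n)+O(n^{-2})$. Consequently
\[
T_n^*-T_n=\frac{B(P_n)}2\Big(\frac1{(n-1)^2}-\frac1{n-1}+\frac1n\Big)+O(n^{-3})=O(n^{-3}).
\]

(ii) We use the interpolation of \cite{CST} and \cite{JourdainTse}. Let
\[
P^{(j)}=\frac1n\sum_{l\le j}\delta_{X_l}+\Big(1-\frac jn\Big)P,\qquad 0\le j\le n .
\]
Then
\[
\theta(P^{(j)})-\theta(P^{(j-1)})=\frac1n\int\theta_1(P^{(j-1)};x)\,(\delta_{X_j}-P)(\dd x)+O(n^{-2}),
\]
and the first term on the right is a martingale difference of size $O(1/n)$. The same expansion for $\theta_1(\cdot\,;x)$ shows that $\theta_1(P^{(j)};x)-\theta_1(P;x)$ has $L^2$ norm $O(n^{-1/2})$, uniformly in $j$ and $x$. Since $X_j$ is independent of $P^{(j-1)}$, the martingale difference above equals $\psi_P(X_j)/n$ plus a martingale difference of $L^2$ norm $O(n^{-3/2})$. Sum over $j$ and note that $T_n-\theta(P_n)=O(1/n)$.
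\end{proof}

By (i), for a large constant $C'$ the sequences $T_n-C'n^{-2}$ and $T_n+C'n^{-2}$ are a reverse time supermartingale and submartingale, which is the setting of \cite{LKPR}. Reducing them to a coin would discard the small variance of $T_n$. So we keep $T_n$ and correct it by one randomly chosen increment. This is the single term debiasing of \cite{RheeGlynn}; see \cite{Koskela} for debiasing applied to Bernoulli factory envelopes.

\begin{alg}\label{alg_3}~\\
1. simulate $J\ge n$ with $\Prob(J=j)=j^{-3}$ for $j>n$ and the remaining mass at $n$;\\
2. take $J$ new observations;\\
3. output $\xi=T_n+\mathbb I\{J>n\}\,J^3(T_J-T_J^*)$.
\end{alg}

\begin{thm}\label{thm_smooth}
Let $\theta$ be smooth, $F$ admissible and $\eta>0$. For every $\eps>0$ there is an estimator of $\theta$ with error law $F$ at scale $\eps$ such that, for all $P$,
\[
\E_PN\le\big(c(F)+\eta\big)\frac{\sigma^2(P)}{\eps^2}+C\big(1+\eps^{-3/2}\big),\qquad C=C(\theta,F,\eta).
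\]
\end{thm}

\begin{proof}
By Lemma \ref{lemma_reverse}(i), the output of Algorithm \ref{alg_3} satisfies $|\xi|\le M$ with $M$ independent of $n\ge 2$. Since $\E T_j^*=\E T_{j-1}$, and $\E T_j\to\theta(P)$ by (ii),
\[
\E\xi=\E T_n+\sum_{j>n}(\E T_j-\E T_{j-1})=\theta(P).
\]
Moreover $\E J\le n+1$ and $\E(\xi-T_n)^2\le C\,\Prob(J>n)\le Cn^{-2}$. With (ii) this gives $\sqrt{\Var\xi}\le\sigma(P)/\sqrt n+C/n$. So for any fixed $\eta'>0$,
\[
\E J\cdot\Var\xi\le(1+\eta')\sigma^2(P)+C/n .
\]
Apply Theorem \ref{thm_mean}, with $\eta'$ in place of $\eta$, to independent copies of $(\xi+M)/2M$ at scale $\eps/2M$, and undo the affine map. The result has error law $F$ at scale $\eps$. By Wald's identity,
\[
\E_PN\le\big(c(F)+\eta'\big)\frac{(1+\eta')\sigma^2(P)+C/n}{\eps^2}+Cn\Big(1+\frac1\eps\Big).
\]
Take $n=1+\lceil\eps^{-1/2}\rceil$ and $\eta'$ small.
\end{proof}

\begin{cor}\label{cor_ci}
Let $\theta$ be smooth, let $\alpha\in(0,1)$ and let $z$ be the $1-\alpha/2$ quantile of $N(0,1)$. There are estimators $Y_d$, $d>0$, with sample sizes $N_d$, such that
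\[
\Prob_P\big(|Y_d-\theta(P)|\le d\big)=1-\alpha\qquad\textrm{for all }P\textrm{ and }d,
\]
and $d^2\,\E_PN_d\le z^2\sigma^2(P)+o(1)$ as $d\to0$, uniformly in $P$.
\end{cor}

\begin{proof}
Use Theorem \ref{thm_smooth} with the Student law with $\nu$ degrees of freedom and $\eps=d/z_\nu$, where $z_\nu$ is its $1-\alpha/2$ quantile. Let $\nu\to\infty$ and $\eta\to0$ sufficiently slowly as $d\to0$. Then $z_\nu\to z$, and $\sigma^2$ is bounded on $\mathcal P$.
\end{proof}

\subsection{Optimality of the sample size}

The next result is a sequential relative of H\'ajek's convolution theorem \cite{Hajek}. It applies to every law $F$, and it does not require the error law to be exact.

\begin{thm}\label{thm_lower}
Let $\theta$ be smooth, let $\sigma(P)>0$ and let $\mathcal U$ be a total variation neighbourhood of $P$. Suppose that estimators $Y_\eps$ with sample sizes $N_\eps$ are such that $(Y_\eps-\theta(P'))/\eps$ converges in law to $F$ under every $P'\in\mathcal U$, as $\eps\to0$. Then
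\[
\liminf_{\eps\to0}\;\sup_{P'\in\mathcal U}\;\eps^2\,\E_{P'}N_\eps\;\ge\;\sigma^2(P)\int_0^\infty\omega\,|\hat F(\omega)|\,\dd\omega .
\]
\end{thm}

\begin{proof}
Consider the exponential family $\dd P^t=e^{t\psi_P-\Lambda(t)}\dd P$ and let $g(t)=\theta(P^t)$. By (\ref{eq_mises}), $g$ is continuously differentiable and $g'(0)=\Lambda''(0)=\sigma^2(P)$. Take $r$ so small that $P^t\in\mathcal U$ and $g'(t)>0$ for $|t|\le r$. Put $\sigma_t^2=g'(t)^2/\Lambda''(t)$. From now on let $t$ be uniform on $(-r,r)$ and, given $t$, let the observations have law $P^t$.

The posterior density after $n$ observations is proportional to
\[
t'\mapsto\exp\Big\{t'\sum_{j\le n}\psi_P(X_j)-n\Lambda(t')\Big\},\qquad|t'|<r .
\]
Its maximiser $\hat t_n$ converges to $t$ a.s. On $[-r,r]$ the function $\Lambda''$ is continuous and bounded away from zero. So Taylor's formula and dominated convergence show that, a.s., the posterior density of $\sqrt n(t'-\hat t_n)$ converges locally uniformly to that of $N(0,1/\Lambda''(t))$. By a change of variables and Scheff\'e's lemma, the posterior law of $\sqrt n(g(t')-g(\hat t_n))$ converges to $N(0,\sigma_t^2)$ in total variation. Writing
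\[
\chi_n(w)=\big|\E\big(e^{-iwg(t)}\,\big|\,X_1,\dots,X_n\big)\big|,
\]
we obtain $\sup_w|\chi_n(w)-e^{-w^2\sigma_t^2/2n}|\to0$ a.s. as $n\to\infty$. For each fixed $n\ge0$ both terms tend to zero as $w\to\infty$, the first by the Riemann--Lebesgue lemma (for $n=0$ the exponential is read as $0$). Therefore
\begin{equation}\label{eq_bvm}
\sup_{n\ge0}\big|\chi_n(w)-e^{-w^2\sigma_t^2/2n}\big|\to0\qquad\textrm{a.s. as }w\to\infty .
\end{equation}

Given everything the estimator has seen when it stops, the posterior is the one above with $n=N_\eps$, and $Y_\eps$ is known. So for each $\omega>0$, by the assumed convergence and (\ref{eq_bvm}),
\begin{align*}
|\hat F(\omega)|&=\big|\E\,e^{i\omega(Y_\eps-g(t))/\eps}\big|+o(1)\le\E\,\chi_{N_\eps}(\omega/\eps)+o(1)\\
&=\E\exp\Big\{-\frac{\omega^2\sigma_t^2}{2\eps^2N_\eps}\Big\}+o(1).
\end{align*}
The error terms are bounded. Multiply by $\omega$ and integrate over a bounded interval $(0,\Omega)$ to get
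\[
\int_0^\Omega\omega|\hat F(\omega)|\,\dd\omega\le\liminf_{\eps\to0}\E\,\frac{\eps^2N_\eps}{\sigma_t^2}\le\frac{\liminf_{\eps\to0}\sup_{P'\in\mathcal U}\eps^2\,\E_{P'}N_\eps}{\inf_{|t|<r}\sigma_t^2}.
\]
Now let $\Omega\to\infty$ and $r\to0$.
\end{proof}

Thus Theorems \ref{thm_mean} and \ref{thm_smooth} have the best constant, in the local minimax sense, for every admissible $F$. We next show why we assumed bounded influence and excluded the normal law. The contamination argument in (i) is of the type used in \cite{BahadurSavage} and \cite{JacobThiery}.

\begin{prop}\label{prop_limits}
Let $\theta$ be the mean, and let an estimator have error law $F$ at scale $\eps$ over a model $\mathcal P_0$ of distributions on $\mathbf R$.
\begin{enumerate}
\item[(i)] If $\mathcal P_0$ contains $P$ and $(1-\beta)P+\beta\delta_x$ for all small $\beta>0$, then
\[
\E_PN\ge\frac{|x-\theta(P)|}{2\eps}\,\sup_{\omega>0}\omega|\hat F(\omega)| .
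\]
\item[(ii)] If $F=N(0,1)$ and $\mathcal P_0$ consists of all distributions on $[0,1]$, then $\eps^2\,\E_PN\ge1/(32\log2)$ for every $P$. If $P$ has nonzero third central moment, then $\eps^2\,\E_PN\ge\kappa(P)$ for a constant $\kappa(P)>\sigma^2(P)$ that does not depend on $\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Replace each observation by $x$ with probability $\beta$, independently. The output changes with probability at most $\beta\,\E_PN$. Comparing characteristic functions gives
\[
|\hat F(\omega)|\,\big|1-e^{i\omega\beta(x-\theta(P))/\eps}\big|\le2\beta\,\E_PN .
\]
Divide by $\beta$ and let $\beta\to0$.

(ii) We may assume $\E_PN<\infty$. By Wald's identity, the relative entropy between the laws of the stopped data under $P$ and $P'$ is $\E_PN\cdot\mathrm{KL}(P\,\|\,P')$. It is at least the relative entropy between the laws of the outputs, which is $(\theta(P)-\theta(P'))^2/2\eps^2$.

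For the first claim take $P'=(P+\delta_x)/2$, with $x$ the endpoint of $[0,1]$ farther from $\theta(P)$. Then $\mathrm{KL}(P\,\|\,P')\le\log2$ and the means differ by at least $1/4$. For the second take $P'=P^t$ as in the previous proof. With $\mu_3$ the third central moment,
\[
\eps^2\,\E_PN\ge\frac{\Lambda'(t)^2}{2\Lambda(t)}=\sigma^2(P)+\tfrac23\mu_3t+O(t^2).
\]
Choose a small $t$ with the sign of $\mu_3$.
\end{proof}

Part (i) shows that a term of order $1/\eps$ is needed in Theorem \ref{thm_mean}. It also shows that if the model is defined only by a moment bound, say $\E X^4<1$, then every estimator of the mean satisfying (\ref{eq_goal}) has $\E_PN=\infty$ for every $P$, because $x$ is arbitrary.

\begin{remark}
A normal error is attainable for $[0,1]$-valued data at cost $O(\eps^{-2})$ as $\eps\to0$. Propose $y$ from the density proportional to $\varphi_1(y)e^{\max\{y,0\}}$. Accept with probability $e^{-y(1-\theta)}$ if $y>0$ and $e^{y\theta}$ otherwise, using a product of $\lceil|y|\rceil$ exponential coins from Section 3.1 of \cite{LKPR}. This gives an $N(\theta,1)$ variable at bounded expected cost. Average $\lceil\eps^{-2}\rceil$ copies and add the missing normal noise. We have not determined the optimal constant for the normal law.
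\end{remark}

\subsection{Exact versions of general limit theorems}

When the expected cost need not be controlled, smoothness can be dropped. In this subsection $\mathcal P$ is any model. We need a lemma in the spirit of \cite{KeaneOBrien}.

\begin{lemma}\label{lemma_coin}
Let $s:\mathcal P\to[c,1-c]$ with $c>0$. Suppose that for every $\beta>0$ there is a bounded estimator $W$ with $\sup_P|\E_PW-s(P)|\le\beta$. Then an $s(P)$-coin can be simulated.
\end{lemma}

\begin{proof}
Suppose a bounded estimator has a mean that is known to lie in $[a,b]$, and let $\gamma>0$. Then this mean has an unbiased estimator with values in $\{a-\gamma,b+\gamma\}$. Indeed, rescale the given estimator into $[1/4,3/4]$ and turn it into a coin by comparison with a uniform variable. The required probability of the value $b+\gamma$ is an affine function of the probability of this coin, with values in $(0,1)$ on the relevant interval. By \cite{KeaneOBrien}, every continuous function from a closed subinterval of $(0,1)$ into $(0,1)$ has a Bernoulli factory.

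Let $\beta=c/8$ and choose $W_j$, $j\ge0$, with bias at most $\beta2^{-j}$. By the first paragraph, $\E W_0$ has an unbiased estimator $\tilde W_0$ with values in $[c-2\beta,1-c+2\beta]$. Likewise, for $j\ge1$, $\E(W_j-W_{j-1})$ has an unbiased estimator $\tilde W_j$ with $|\tilde W_j|\le6\beta2^{-j}$. Draw $J\ge1$ with $\Prob(J=j)=2^{-j}$. Then $\tilde W_0+2^J\tilde W_J$ lies in $[0,1]$ and has mean $s(P)$. Compare it with a uniform variable.
\end{proof}

\begin{thm}\label{thm_general}
Let $\theta:\mathcal P\to\mathbf R$ be bounded and let $S_\eps$, $0<\eps\le1$, be estimators. Suppose that the errors $(S_\eps-\theta(P))/\eps$ have second moments bounded uniformly in $\eps$ and $P$, and that as $\eps\to0$ their laws converge to $F$ in the bounded Lipschitz metric, uniformly in $P$. Then there are numbers $\eta_\eps\to0$, laws $F_\eps\Rightarrow F$ and, for all small $\eps$, estimators $Y_\eps$ such that
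\begin{enumerate}
\item[(i)] $Y_\eps$ has error law exactly $F_\eps$ at scale $\eps$;
\item[(ii)] with probability $1-\eta_\eps$, the estimator $Y_\eps$ just runs $S_\eps$ once and adds independent Cauchy noise of scale $\eps\eta_\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\eta\in(0,1)$. Let $\kappa$ be the Cauchy density of scale $\eta$, and let $b(y)=\frac14(1+|y|)^{-3/2}$, which is a probability density. Put
\[
q=F*\kappa,\qquad q_P(y)=\E_P\,\kappa\big(y-(S_\eps-\theta)/\eps\big),\qquad f=(1-\eta)q+\eta b .
\]
Since $\kappa$ is bounded and Lipschitz, $q_P\to q$ uniformly in $y$ and $P$. By Chebyshev's inequality, $q_P$ and $q$ are at most $C(\eta)/(1+y^2)$. So for all small $\eps$ we have $|q_P-q|\le\eta b/2$ everywhere, for all $P$. Then
\[
\rho_P=\frac{f-(1-\eta)q_P}{\eta}
\]
is a probability density lying between $b/2$ and $3b/2$.

With probability $1-\eta$ proceed as in (ii), which gives the error density $q_P$. Otherwise draw $y$ from the density $\rho_P(y-\theta/\eps)$ and output $\eps y$. The overall error density is $(1-\eta)q_P+\eta\rho_P=f$.

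It remains to make this draw. Let $M=(1+\sup|\theta|/\eps)^{3/2}$, so that the ratio $b(y-\theta/\eps)/b(y)$ lies in $[1/M,M]$. Propose $y\sim b$ and accept with probability
\[
s(P)=\frac{\rho_P(y-\theta/\eps)}{3Mb(y)}\in\Big[\frac1{6M^2},\frac12\Big],
\]
repeating until acceptance. For fixed $y$ the estimator
\[
\frac{f(y-S_{\eps'}/\eps)-(1-\eta)\,\kappa(y-S_\eps/\eps)}{3M\eta\,b(y)}
\]
is bounded. As $f$ is Lipschitz, its mean tends to $s(P)$ uniformly in $P$ when $\eps'\to0$. Both properties are uniform for $y$ in a bounded interval, so Lemma \ref{lemma_coin} supplies the acceptance coin, with the same choices on each unit interval of $y$.

Finally let $\eta=\eta_\eps$ tend to zero sufficiently slowly, and let $F_\eps$ have density $f$.
\end{proof}

The theorem places no condition on the limit law or on the sample size of $S_\eps$. For example, take the mean under a known bound on the fourth moment and a known positive lower bound on the variance. Let $S_\eps$ average $\lceil\hat\sigma^2/\eps^2\rceil$ observations, where $\hat\sigma^2$ comes from a separate sample of size $\lceil1/\eps\rceil$ and is truncated to the known range. The assumptions hold by the Berry--Esseen theorem. We obtain an exact error law with $\eps^2N\to\sigma^2$ in probability, even at distributions where Proposition \ref{prop_limits} forces $\E N=\infty$.

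\section{Application to Barker's algorithm for diffusions}\label{sec_barker}

Barker's algorithm \cite{Barker} accepts a move with probability $1/(1+e^{-\Delta})$, where $\Delta$ is the logarithm of the Hastings ratio. Equivalently, it accepts when $\Delta$ plus a standard logistic variable is positive. The minibatch test of \cite{Seita} implements this approximately, by treating the error of an estimate of $\Delta$ as normal and adding a correction. Theorem \ref{thm_mean} makes that idea exact.

\begin{cor}\label{cor_barker}
Suppose we have independent copies of an unbiased estimator of $\Delta$, with values in a known interval of length $R$ and with unknown variance $s^2$. Then an event of probability $1/(1+e^{-\Delta})$ can be simulated using on average at most $0.43\,s^2+CR+2$ copies, where $C$ is an absolute constant.
\end{cor}

\begin{proof}
The logistic law is a normal scale mixture \cite{AndrewsMallows} with exponential tails, and
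\[
c(F)=\int_0^\infty\frac{\pi\omega^2}{\sinh\pi\omega}\,\dd\omega=\frac{7\zeta(3)}{2\pi^2}<0.43 .
\]
Rescale the interval to $[0,1]$, apply Theorem \ref{thm_mean} with $\eps=1/R$ and scale back. Then $Y-\Delta$ is standard logistic, and $\{Y>0\}$ is the required event.
\end{proof}

Consider now the diffusions treated by the Exact Algorithm of \cite{BeskosRobertsEA1}. As recalled in Section 4 of \cite{LKPR}, the law of such a diffusion on $[0,T]$ has density proportional to $\exp\{-r\int_0^T\phi(W_t)\,\dd t\}$ with respect to the law $\mathbb Z$ of a biased Brownian motion. Here $r>0$ and $\phi:\mathbf R\to[0,1]$ are known. Let a move from a path $W$ to a path $W'$ be proposed by a kernel that is reversible for $\mathbb Z$, and suppose that both paths can be revealed at any requested time. Then
\[
\Delta=r\int_0^T\big(\phi(W_t)-\phi(W'_t)\big)\,\dd t .
\]
Given the paths, $rT(\phi(W_U)-\phi(W'_U))$ with $U\sim U(0,T)$ is an unbiased estimator of $\Delta$ with values in $[-rT,rT]$. By Corollary \ref{cor_barker}, the move can be accepted or rejected exactly after revealing the paths, on average, at no more than
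\[
0.43\,r^2T\int_0^T\big(\phi(W_t)-\phi(W'_t)\big)^2\dd t+2CrT+2
\]
time points. This is at most quadratic in $T$. It is linear in $T$ for local moves that keep the integral bounded, and no bound on the integral has to be known. For comparison, the two-coin method of \cite{Goncalves}, applied to the whole path, waits for an event whose probability is typically exponentially small in $T$.

\end{document}
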